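# Exact Log-Rank Risk Stratification into a Fixed Number of Groups in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk scores for censored outcomes are routinely judged by the log-rank statistic of the risk groups that they produce. We show that, for every right censored sample and every fixed number of groups of unrestricted sizes, the grouping of covariate values with the largest log-rank statistic can be computed exactly in polynomial time. No model is assumed, and arbitrary monotonicity constraints are allowed. For two groups, $K$ covariate values and $n$ subjects, $O(Kn^{3/2})$ minimum cuts replace the search over $2^{K-1}-1$ splits. The problem becomes NP-hard if the two groups must have equal sizes. We also prove an ordering theorem for the population. If continuous survival curves are ordered by a true risk score, and censoring is independent of the covariates and the failure time, then the true score maximizes the signed log-rank statistic and the hazard ratio at every cutting point. The log-rank statement fails for three groups.

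**Keywords:** log-rank statistic, minimum cut, risk score, risk stratification, survival tree

## 1. Introduction

A prognostic model is usually applied by dividing patients into a few risk groups, and the log-rank statistic (Mantel, 1966) is the customary measure of how well the groups are separated. Han et al. (2026) provide a recent instance. They train deep networks with several losses and bound the excess risk of each loss. To compare the fitted scores, they split the validation sample at the median score and report the log-rank statistic and the hazard ratio. Their theory does not cover these criteria, which raises two questions. Can the best grouping under the log-rank criterion be computed? Do the criteria favor the true risk score?

The first question also arises at every node of a log-rank survival tree or forest (Segal, 1988; LeBlanc and Crowley, 1993; Ishwaran et al., 2008). A predictor with $K$ categories has $2^{K-1}-1$ splits. For scalar regression and binary classification, it suffices to sort the categories by mean response and examine $K-1$ splits (Fisher, 1958; Breiman et al., 1984). For a vector response with squared error, the problem is two-means clustering, which is NP-hard (Aloise et al., 2009). The log-rank statistic depends on the whole at-risk curve of each category, so it appears to resemble the vector case. Current methods enumerate the splits, sample them at random, or sort heuristically (Wright and König, 2019). To our knowledge, no exact polynomial-time method has been available, even for two groups.

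In this article, we give such a method for any fixed number of groups. It applies to every right censored data set and can enforce any partial order, as cancer staging requires. The starting point is that the log-rank variance is the weight of a cut in a graph. This is not enough by itself, since we show that the same objective is NP-hard to maximize on a general weighted graph. Right censoring supplies the missing structure. Every subject who contributes to the statistic belongs to the first risk set, so the graph is complete and none of its weights is very small. This forces competing solutions to be nested, and leaves only polynomially many candidates.

We answer the second question for non-crossing survival curves and independent censoring. With two groups, the true score is optimal at every cutting point. With three groups, an incorrect score can have a strictly larger population log-rank statistic.

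Our results relate to the closest earlier work as follows.

(i) Han et al. (2026) and Wang et al. (2016) use the log-rank statistic to evaluate scores learned with other losses. We maximize it directly, and give conditions under which this evaluation is valid.

(ii) Wright and König (2019) sort categories by their mean log-rank scores. Example 1 shows that this can lose a factor of order $\sqrt n$, whereas our method is exact.

(iii) Lin et al. (2013) construct staging systems by penalized Cox regression under order constraints. We solve the discrete log-rank problem without relaxing it.

(iv) Nowak-Vila et al. (2023) identify the maximizers of the concordance index under non-crossing curves. That index is an average over pairs. The log-rank statistic has a denominator that changes with the grouping, and needs a different argument.

(v) Our optimization tools are classical: graph cuts (Picard and Ratliff, 1975; Ishikawa, 2003), lattice arguments (Topkis, 1978), parametric search (Eisner and Severance, 1976) and ranked enumeration (Lawler, 1972). The usual bound for parametric cuts (Gallo et al., 1989) needs coefficients of one sign, and ours have both signs. Without such a condition there can be exponentially many breakpoints (Carstensen, 1983). The polynomial bounds on the number of candidates are the new part.

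Section 2 describes the criterion and the algorithms. Section 3 states the results and gives three examples. Section 4 discusses limitations, and the proofs are in the Appendix.

## 2. Estimation Method

For a subject with covariates $X$, failure time $T$ and censoring time $C$, we observe $X$, $Y=\min(T,C)$ and $\Delta=I(T\le C)$. In this section and in Theorems 1–3, the $n$ observations form an arbitrary fixed list. We call the distinct covariate values *profiles* and label them $1,\dots,K$. A profile may be a category, a cell of a staging table, or a single subject. A risk score is a vector $g\in\mathbb R^K$.

Let $t_1<t_2<\cdots$ be the distinct observed failure times. At $t_r$, let $N_r$ subjects be at risk, let $d_r$ of them fail, and let $p_{rk}$ be the fraction of the risk set with profile $k$. Put $c_r=d_r(N_r-d_r)/(N_r-1)$, with $c_r=0$ if $N_r=1$. If $O_k$ is the number of failures with profile $k$, define
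$$u_k=O_k-\sum_r d_rp_{rk},\qquad w_{kl}=\sum_r c_rp_{rk}p_{rl}\quad(k\ne l).$$
Note that $\sum_k u_k=0$. The log-rank numerator and variance of a score are
$$U(g)=\sum_k u_kg_k,\qquad V(g)=\sum_r c_r\Big\{\sum_k p_{rk}g_k^2-\Big(\sum_k p_{rk}g_k\Big)^2\Big\}=\sum_{k<l}w_{kl}(g_k-g_l)^2. \tag{1}$$
For a set $A$ of profiles, write $U(A)=U(1_A)$ and $V(A)=V(1_A)$. The usual two-sample log-rank statistic is $U(A)^2/V(A)$. By (1), $V(A)$ is the total weight of the edges joining $A$ to its complement.

If there are no failures, or if $d_1=N_1$, then $U$ and $V$ vanish. Otherwise $c_1\ge1$. A profile with $p_{1k}=0$ contributes to neither $U$ nor $V$. We discard such profiles and assume that $K\ge2$ remain. Set
$$\underline w=\min_{k\ne l}w_{kl},\qquad \bar V=\tfrac14\sum_r c_r,\qquad \kappa=\bar V/\underline w,\qquad \operatorname{osc}(g)=\max_k g_k-\min_k g_k .$$
The first risk set gives $\underline w\ge n^{-2}$, and $c_r\le d_r$ gives $\bar V\le n/4$. A variance is at most a quarter of the squared range, so
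$$\underline w\operatorname{osc}(g)^2\le V(g)\le\bar V\operatorname{osc}(g)^2,\qquad 1\le\kappa\le n^3/4. \tag{2}$$

The usual log-rank chi-square statistic of a partition $\mathcal P$ into several groups equals
$$\chi^2(\mathcal P)=\max\{2U(g)-V(g):\ g\text{ is constant on each group of }\mathcal P\}. \tag{3}$$
The maximizer is unique up to an additive constant, and we call it the *fitted score* of $\mathcal P$. We write $F=V-2U$. Without ties, $F/(2n)$ is the second-order Taylor polynomial at zero of the proportional hazards loss in Han et al. (2026).

Let $\preceq$ be a partial order, where $k\preceq l$ means that profile $l$ may not receive a lower risk than profile $k$. A score is *monotone* if $k\preceq l$ implies $g_k\le g_l$. A set is an *upper set* if its indicator is monotone, and a partition is monotone if its fitted score is monotone. Our target is
$$Q_J=\max\{\chi^2(\mathcal P):\ \mathcal P\text{ is monotone and has at most }J\text{ groups}\}.$$
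If no two profiles are comparable, this is the maximum over all partitions into at most $J$ groups. A discarded profile can afterwards be given the largest score among its retained predecessors, or the lowest score if it has none. This preserves monotonicity.

**Two groups.** Let $A(\lambda)$ be any upper set minimizing $V(A)-\lambda U(A)$. One minimum cut finds it (Lemma 9).

1. Compute the maximum $U_{\max}$ of $U$ over upper sets. If it is zero, return a single group. Otherwise put $\bar\lambda=2\bar V/U_{\max}$, and start an ordered list with the entries $(0,\emptyset)$ and $(\bar\lambda,A(\bar\lambda))$.
2. For unmarked neighbors $(\lambda,A)$ and $(\lambda',A')$, compute $\mu=\{V(A')-V(A)\}/\{U(A')-U(A)\}$. If $A(\mu)$ has a strictly smaller value of $V-\mu U$ than $A$, insert $(\mu,A(\mu))$ between them. Otherwise mark the pair.
3. When all neighboring pairs are marked, return the nonempty listed set with the largest $U^2/V$.

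**$J$ groups.** Put $L=\lceil\sqrt\kappa\,\rceil$.

1. Minimize $F$ over all monotone scores, and call the solution $g^\circ$. If it takes at most $J$ values, return its level sets.
2. For each positive difference $\sigma$ between two values of $g^\circ$, put $\xi=\sigma/(JL^3)$. Form all strictly increasing $J$-tuples of *levels* from the set $\{g^\circ_k+i\xi:\ 1\le k\le K,\ i=0,\dots,JL^4\}$.
3. For each tuple, consider the monotone scores with values among these levels. List the $K(J-1)+1$ of them with the smallest $F$, or all of them if there are fewer. Ties are broken arbitrarily.
4. The level sets of each listed score form a partition. Among those partitions that are monotone, return one with the largest $\chi^2$.

## 3. Theoretical Results and Examples

Running times below count bit operations, with exact rational arithmetic.

**Theorem 1** *For every right censored sample and every partial order, the following hold.*

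*(i) The two-group procedure returns a monotone partition with statistic $Q_2$, in time polynomial in $n$. It uses at most*
$$(K+1)(2+\sqrt{2\kappa})=O(Kn^{3/2})$$
*minimum cuts, each on $K+2$ vertices.*

*(ii) For $0<\varepsilon<1$, a monotone partition into at most two groups with statistic at least $(1-\varepsilon)Q_2$ can be found with $O(\varepsilon^{-1/2}\log n)$ such cuts.*

The bound improves when the profiles are reasonably balanced. Suppose that risk sets carrying at least half of $\sum_r c_r$ give every profile a share of at least $\alpha/K$. Then $\kappa\le K^2/(2\alpha^2)$, and $(K+1)(2+K/\alpha)$ cuts suffice for any sample size. Part (ii) uses a standard grid argument for objectives of this form; see Nikolova (2010).

**Theorem 2** *For every right censored sample, every partial order and every $J\ge2$, the $J$-group procedure returns a monotone partition with statistic $Q_J$ in time $n^{O(J)}$.*

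The procedure searches a grid of levels, yet its output is exact. The reason is that the optimal levels are well separated on the scale of the grid. After they are rounded, the optimal grouping may no longer be the best one, but all groupings at least as good form a single chain.

The next theorem gives two limits to these results.

**Theorem 3** *(i) It is NP-hard to maximize the log-rank statistic over splits of the profiles that place exactly half of the subjects in each group, even without tied failure times.*

*(ii) If the $w_{kl}$ are arbitrary nonnegative integers and the $u_k$ are arbitrary integers with sum zero, all written in binary, then it is NP-hard to maximize $U(A)^2/V(A)$.*

We now turn to the population. Let $S(t\mid x)=P(T>t\mid X=x)$. We use the following conditions.

(C1) $C$ is independent of $(X,T)$, $C\le\tau$ for some finite $\tau$, and $P(\Delta=1)>0$.

(C2) For every $x$, $S(\cdot\mid x)$ is continuous, $S(0\mid x)=1$ and $S(\tau\mid x)>0$.

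(C3) There is a measurable score $g^*$ such that $g^*(x)\ge g^*(x')$ implies $S(t\mid x)\le S(t\mid x')$ for all $t\le\tau$.

Condition (C3) says that the survival curves do not cross. It covers proportional hazards, accelerated failure time and transformation models with arbitrary regression functions, and it allows the hazards to cross.

For a set $A$ with $0<P(X\in A)<1$, put $p_A(t)=P(X\in A\mid T>t)$ and
$$U_\infty(A)=E[\Delta\{1_A(X)-p_A(Y)\}],\quad V_\infty(A)=E[\Delta\,p_A(Y)\{1-p_A(Y)\}],\quad Z(A)=\frac{U_\infty(A)}{\sqrt{V_\infty(A)}}.$$
For independent and identically distributed observations, the Glivenko–Cantelli theorem shows that the log-rank statistic of $A$, divided by $n$, converges to $Z(A)^2$. The population hazard ratio between $A$ and its complement is the unique $\theta(A)\in[0,\infty]$ solving the Cox score equation
$$E\{\Delta1_A(X)\}=E\Big\{\Delta\,\frac{\theta p_A(Y)}{\theta p_A(Y)+1-p_A(Y)}\Big\}. \tag{4}$$

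**Theorem 4** *Assume (C1)–(C3). Let $A^*$ satisfy $\{g^*>c\}\subseteq A^*\subseteq\{g^*\ge c\}$ for some $c$, and have probability $\pi\in(0,1)$. Then every set $A$ with probability $\pi$ satisfies*
$$Z(A)\le Z(A^*)\qquad\text{and}\qquad\theta(A)\le\theta(A^*).$$
*The first inequality is strict unless $p_A(Y)=p_{A^*}(Y)$ almost surely.*

For $\pi=1/2$, applying the theorem to $A$ and its complement gives $Z(A)^2\le Z(A^*)^2$. Under (C1)–(C3), this justifies both median-split criteria of Han et al. (2026). The proof rests on the inequality $\pi U_\infty(A)\le2V_\infty(A)$, which ensures that an increase in variance cannot outweigh the gain in the numerator. The theorem also gives a population counterpart of the ordering results of Fisher (1958) and Breiman et al. (1984).

**Corollary 5** *Assume (C1)–(C3). Suppose that $X$ takes finitely many values, at least two, each with positive probability, and that $P\{S(Y\mid x)\ne S(Y\mid x')\}>0$ whenever $x\ne x'$. Then every split maximizing $Z^2$ is obtained by thresholding $g^*$. For independent and identically distributed observations and no order constraints, the same is true of the output of the two-group procedure with probability tending to one.*

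**Example 1.** Sorting can fail badly on general data. Let $M\ge4$ be even. Profile 1 has $M$ subjects with $Y=1$, one of whom fails. Profiles 2 and 3 each have $M^2$ subjects with $Y=2$, of whom $M^2/2+2M$ and $M^2/2-2M$ fail, respectively. Then
$$u_1=1-M/n,\qquad u_2=2M-M^2/n,\qquad u_3=-2M-M^2/n.$$
The mean log-rank score of profile $k$ is $u_k$ divided by its size. Sorting therefore puts profile 1 in the middle and considers only the splits isolating profile 2 or 3. Both have $V>M^2/8$ and $|U|\le2M+1/2$, so their statistics are below 37. Isolating profile 1 gives the statistic $2M$, which is of order $\sqrt n$.

**Example 2.** Order the profiles in $\mathbb R^p$ coordinatewise. When they are cells defined by tumor size, nodal status and further markers, Theorem 2 finds the best monotone system with at most $J$ stages. The number of candidates is exponential: an $a\times a$ table already has $\binom{2a}{a}$ upper sets. When each subject is a profile, $\sqrt{Q_2}$ is the largest signed log-rank statistic obtainable on the sample by thresholding any coordinatewise nondecreasing function. It is thus a computable upper bound for monotone networks of every width and depth.

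**Example 3.** Theorem 4 does not extend to tertiles. Let $X$ be uniform on $(0,1)$, $g^*(x)=-x$ and $C=2$. For small $\varepsilon>0$, generate $T$ given $X=x$ from the following mixture.

- With probability $1-2\varepsilon$, it is uniform on $(0,1)$ if $x\le1/3$, on $(1,2)$ if $1/3<x\le2/3+\varepsilon$, and on $(2,3)$ otherwise.
- With probability $\varepsilon$, it is uniform on $(0,\varepsilon)$ if $x\le2/3$, and on $(\varepsilon,2\varepsilon)$ otherwise.
- With probability $\varepsilon$, it is uniform on $(2,3)$.

Conditions (C1)–(C3) hold. Subjects in $I_1=(2/3-\varepsilon,2/3]$ have stochastically strictly shorter lives than subjects in $I_2=(2/3,2/3+\varepsilon]$.

**Proposition 6** *In Example 3, for all sufficiently small $\varepsilon$, exchanging $I_1$ and $I_2$ between the tertile groups of $g^*$ strictly increases the population three-group log-rank statistic.*

**Remark 7** *Theorems 1 and 2 also hold for weighted log-rank statistics whose weights $\omega_r$ are positive, nonincreasing, independent of the grouping, and rational with polynomial bit length. This includes the Gehan and Peto–Prentice weights. The $r$th term of $U$ is multiplied by $\omega_r$ and $c_r$ by $\omega_r^2$, so (2) and the proofs are unchanged.*

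## 4. Discussion

We have shown that the log-rank statistic can be maximized exactly over groupings with a fixed number of unrestricted groups. Under (C1)–(C3), its two-group version favors the true risk score.

Several limitations remain. The two-group procedure is short and needs only a minimum cut routine, but the exponent in Theorem 2 is large, and we report no numerical experiments. We do not know whether the exponent must grow with $J$. With left truncation, some $w_{kl}$ can vanish and our proofs do not apply. Theorem 4, unlike Theorems 1 and 2, does not cover censoring that depends on the covariates. Finally, a maximized statistic is not chi-square distributed and can favor very small groups (Su, 2025), so a selected grouping should still be assessed on independent data.

## Appendix A. Technical proofs

### A.1 Preliminary lemmas

Let $V(\cdot,\cdot)$ be the symmetric bilinear form of $V$, and put $D_g(v)=V(g,v)-U(v)$. Then
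$$F(g+v)=F(g)+2D_g(v)+V(v). \tag{5}$$
Let $\mathcal M_J$ be the set of monotone scores with at most $J$ values. It is closed, and $F$ is invariant under adding constants, so by (2) $F$ attains its minimum on $\mathcal M_J$. All $u_k$ and $w_{kl}$ have denominators dividing $(n!)^3$ and hence have polynomial bit length.

**Lemma 8** *If $g$ minimizes $F$ on $\mathcal M_J$, then $D_g(v)=0$ for every $v$ that is constant on the level sets of $g$. These level sets form a monotone partition with statistic $Q_J=-F(g)$.*

*Proof.* For small $|t|$, the score $g+tv$ is monotone and has the same level sets as $g$. Thus (5) gives $D_g(v)=0$. By convexity, $g$ is the fitted score of its level sets, so $Q_J\ge-F(g)$. Conversely, the fitted score of any monotone partition with at most $J$ groups belongs to $\mathcal M_J$. ∎

**Lemma 9** *Fix rational numbers $\alpha\ge0$, $\lambda$ and $s_1<\dots<s_J$. One minimum cut on $K(J-1)+2$ vertices minimizes $\alpha V-\lambda U$ over the monotone scores with values in $\{s_1,\dots,s_J\}$. This remains true if some of the variables $x_{kj}=I(g_k>s_j)$ are prescribed.*

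*Proof.* This is the construction of Picard and Ratliff (1975) and Ishikawa (2003). The constraints are $x_{k,j+1}\le x_{kj}$, and $x_{kj}\le x_{lj}$ for $k\preceq l$. Under them, every function of $g_k$ alone is affine in $(x_{kj})_j$. In particular,
$$g_k=s_1+\sum_j(s_{j+1}-s_j)x_{kj}.$$
The remaining terms $-2\alpha w_{kl}g_kg_l$ give products of binary variables with nonpositive coefficients. Since $-2xx'=|x-x'|-x-x'$, the objective is an affine function plus a nonnegative combination of terms $|x-x'|$. Represent these terms by edges, and the affine part by edges to a source and a sink. Arcs of infinite capacity enforce the inequalities and the prescribed values. ∎

Write $\vee$ and $\wedge$ for the coordinatewise maximum and minimum. Both preserve monotonicity, and $U(g\vee g')+U(g\wedge g')=U(g)+U(g')$.

**Lemma 10** *For all scores $g$ and $g'$,*
$$V(g)+V(g')-V(g\vee g')-V(g\wedge g')=2\sum_{k\ne l}w_{kl}(g_k-g'_k)_+(g'_l-g_l)_+ .$$

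*Proof.* Put $a=(g-g')_+$, $b=(g'-g)_+$ and $v=g\wedge g'$. The left side is
$$V(v+a)+V(v+b)-V(v+a+b)-V(v)=-2V(a,b).$$
Now use (1) and $a_kb_k=0$. ∎

### A.2 Proof of Theorem 1

We have $Q_2=\max_A U(A)_+^2/V(A)$ over upper sets, with $0/0=0$. If $U_{\max}=0$ there is nothing to prove. Otherwise let $A^*$ be optimal, with values $U^*>0$ and $V^*$, and put $\lambda^*=2V^*/U^*=2U^*/Q_2$.

*The optimum is a minimum cut.* Every upper set satisfies $V(A)\ge U(A)_+^2/Q_2$. Hence
$$V(A)-\lambda^*U(A)\ge\frac{\{U(A)_+-U^*\}^2}{Q_2}-V^*\ge V^*-\lambda^*U^*.$$
Equality throughout forces $U(A)=U^*$ and $V(A)=V^*$. Thus every minimizer at $\lambda^*$ is optimal. Since $Q_2\ge U_{\max}^2/\bar V$,
$$\lambda^*=2\sqrt{V^*/Q_2}\le\bar\lambda. \tag{6}$$

*The procedure finds it.* Each set defines a line $\lambda\mapsto V(A)-\lambda U(A)$, and the minimum $\Phi$ of these lines is concave. Because $\Phi(\bar\lambda)\le\bar V-2\bar V<0$, we have $U(A(\bar\lambda))>0$.

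Consider neighbors $(\lambda,A)$ and $(\lambda',A')$ with $U(A)<U(A')$. Their lines meet at $\mu\in[\lambda,\lambda']$. An inserted line is strictly below both at $\mu$, but it is not below the first at $\lambda$ or the second at $\lambda'$. Therefore $\lambda<\mu<\lambda'$ and $U(A)<U(A(\mu))<U(A')$. The listed sets are thus distinct, and the procedure stops.

If a pair is marked, $\Phi$ agrees with the first line at $\lambda$ and $\mu$, and hence on $[\lambda,\mu]$ by concavity. Likewise it agrees with the second line on $[\mu,\lambda']$. The final list therefore contains a minimizer for each $\lambda\in[0,\bar\lambda]$, including $\lambda^*$.

*The list is short.* Suppose that $A$ and $A'$ are minimizers at $\lambda<\lambda'$, and that neither contains the other. Compare $A$ with $A\cup A'$ at $\lambda$, and $A'$ with $A\cap A'$ at $\lambda'$. Adding the two inequalities and using Lemma 10 gives
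$$2\underline w\le(\lambda'-\lambda)\,U(A'\setminus A).$$
Exchanging the union and the intersection gives $2\underline w\le-(\lambda'-\lambda)\,U(A\setminus A')$. Consequently,
$$(\lambda'-\lambda)\{U(A')-U(A)\}\ge4\underline w. \tag{7}$$

A chain of subsets has at most $K+1$ members. Any $K+2$ consecutive entries thus contain a non-nested pair. Since $\lambda$ and $U$ increase along the list, (7) also holds for the first and last of these entries.

Let the list have $M$ entries. It contains $b=\lfloor(M-1)/(K+1)\rfloor$ successive blocks of $K+2$ entries that overlap only at their endpoints. Over these blocks, the increments of $\lambda$ sum to at most $\bar\lambda$ and those of $U$ to at most $U_{\max}$. By (7) and the Cauchy–Schwarz inequality,
$$2b\sqrt{\underline w}\le\sqrt{\bar\lambda U_{\max}}=\sqrt{2\bar V}.$$
Hence $M\le(K+1)(1+\sqrt{\kappa/2})$. There are two initial cuts, $M-2$ insertions and $M-1$ markings. Each $\mu$ has polynomial bit length, so (i) follows.

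For (ii), put $\beta^*=U^*/V^*$. By (2) and (6), $\beta^*$ lies between $U_{\max}/\bar V$ and $\kappa U_{\max}/\bar V$. A geometric grid with ratio $1+\sqrt\varepsilon$ on this interval has $O(\varepsilon^{-1/2}\log n)$ points, one of which satisfies $|\beta/\beta^*-1|\le\sqrt\varepsilon$. For $A=A(2/\beta)$,
$$\frac{U(A)_+^2}{V(A)}\ge2\beta U(A)-\beta^2V(A)\ge2\beta U^*-\beta^2V^*=Q_2\{1-(\beta/\beta^*-1)^2\}\ge(1-\varepsilon)Q_2 .$$
∎

### A.3 Proof of Theorem 2

If $g^\circ$ has at most $J$ values, the result follows from Lemma 8. Otherwise $J<K$. Let $g$ minimize $F$ on $\mathcal M_J$, with values $s_1<\dots<s_{J'}$ and level sets $G_1,\dots,G_{J'}$. Let $a_j$ and $b_j$ be the minimum and maximum of $g^\circ$ on $G_j$, and put
$$\sigma=\max_j(b_j-a_j)>0.$$
Since $g^\circ$ minimizes $F$ on a convex set containing $g$,
$$D_{g^\circ}(g-g^\circ)\ge0. \tag{8}$$

*The optimal levels are close to values of $g^\circ$.* Define $\tilde g_k=\max\{a_j:a_j\le g_k^\circ\}$. This is a nondecreasing function of $g^\circ_k$, so $\tilde g\in\mathcal M_J$. Also $0\le g^\circ-\tilde g\le\sigma$. Lemma 8, applied to $\mathcal M_K$, gives $D_{g^\circ}(\tilde g-g^\circ)=0$. By (2), (5) and (8),
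$$\underline w\operatorname{osc}(g-g^\circ)^2\le F(g)-F(g^\circ)\le F(\tilde g)-F(g^\circ)\le\bar V\sigma^2 .$$
After adding a constant to $g$, we may assume that $0\le g-g^\circ\le L\sigma$. In particular,
$$a_j\le s_j\le a_j+L\sigma. \tag{9}$$

*The optimal levels are separated.* Let $\eta$ be the smallest gap between the $s_j$ if $J'=J$, and let $\eta=0$ if $J'<J$. We claim that, for every upper set $E$ and every $j$,
$$D_g(1_{E\cap G_j})\ge-\eta\bar V/2. \tag{10}$$
Put $B=(E\cap\{g\ge s_j\})\cup\{g>s_j\}$. This is an upper set, and it is nested with each $\{g>s_i\}$. Lemma 8 gives $D_g(1_B)=D_g(1_{E\cap G_j})$.

If $J'<J$, then $g+t1_B\in\mathcal M_J$ for all $t>0$, and (10) follows from (5) as $t\to0$. If $J'=J$, choose $i$ with $s_{i+1}-s_i=\eta$ and put $A=\{g>s_i\}$. The score $g+\eta(1_B-1_A)$ is a constant plus a positive combination of the indicators of $J-1$ nested upper sets. It therefore belongs to $\mathcal M_J$. Moreover, $D_g(1_A)=0$ and $\operatorname{osc}(1_B-1_A)\le1$. Thus (2) and (5) give $0\le2\eta D_g(1_B)+\eta^2\bar V$, which proves (10).

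On $G_j$ we have $g^\circ=a_j+\int_{a_j}^{b_j}I(g^\circ>y)\,dy$, and each $\{g^\circ>y\}$ is an upper set. Hence (10) and Lemma 8 imply $D_g(g^\circ)\ge-J\sigma\eta\bar V/2$. Also $D_g(g)=0$ and $\operatorname{osc}(g-g^\circ)\ge\sigma$. Using (8), we obtain
$$\underline w\sigma^2\le V(g-g^\circ)\le D_g(g-g^\circ)\le J\sigma\eta\bar V/2 .$$
It follows that $J'=J$ and, with $\xi=\sigma/(JL^3)$,
$$\eta\ge\frac{2\sigma}{J\kappa}\ge2L\xi. \tag{11}$$

*The optimal grouping is listed.* Round each $s_j$ down to a number $s'_j=a_j+i_j\xi$ with $i_j$ an integer. By (9), $0\le i_j\le JL^4$. By (11), the gaps between the $s'_j$ exceed $\eta-\xi\ge L\xi$. Hence $(s'_1,\dots,s'_J)$ is one of the tuples in Step 2.

Let $\mathcal L$ be the set of monotone scores with values among these levels, and let $g'\in\mathcal L$ equal $s'_j$ on $G_j$. Every member of $\mathcal L$ has $F\ge F(g)$, while Lemma 8, (2) and (5) give
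$$F(g')\le F(g)+\bar V\xi^2.$$
Suppose that $v,v'\in\mathcal L$ both have $F\le F(g')$, and that neither is coordinatewise below the other. Lemma 10 then yields
$$F(v\vee v')+F(v\wedge v')<2F(g)+2\bar V\xi^2-2\underline wL^2\xi^2\le2F(g).$$
This is impossible, since both scores on the left belong to $\mathcal L$.

The members of $\mathcal L$ with $F\le F(g')$ therefore form a chain, which has at most $K(J-1)+1$ elements. So $g'$ is listed in Step 3, however ties are broken. It has the same level sets as $g$, and Lemma 8 shows that Step 4 returns a partition with statistic $Q_J$.

*Running time.* Step 1 is a convex quadratic program with rational data, which can be solved exactly in polynomial time (Kozlov et al., 1980). Step 2 produces at most $K^2\{K(JL^4+1)\}^J=n^{O(J)}$ tuples.

For Step 3 we use the procedure of Lawler (1972). If an objective in $q$ binary variables can be minimized with any variables prescribed, then its $M$ best feasible solutions can be listed with $O(Mq)$ such minimizations. By Lemma 9, each tuple costs $O(K^2J^2)$ minimum cuts. Step 4 solves one linear system per listed score. ∎

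### A.4 Proof of Theorem 3

(i) Given a graph with $v$ vertices and at least one edge, and an integer $1\le b\le v$, it is NP-hard to find a set $B$ of $b$ vertices with the largest number $e(B)$ of internal edges. Indeed, this decides whether there is a clique of size $b$ (Karp, 1972).

List the edges as two-element sets, and add singletons until every vertex lies in the same number $h$ of sets. Call the sets $E_1,\dots,E_m$, and put $E_{2m+1-r}=E_r$. For a large integer $N$, construct data with one failure at each time $r=1,\dots,2m$, as follows.

- Vertex $k$ gives a profile of $2m$ subjects, all censored, of whom $2m-r+I(k\in E_r)$ are at risk at time $r$.
- A profile $H$ has $N$ subjects and supplies all failures. At time $r$, it has $N-2mv-3r-|E_r|$ subjects at risk.
- A profile $H'$ has $N+2m(v-2b)$ subjects, all censored before time 1. They count only toward the group sizes.

These at-risk counts are nonincreasing, and that of $H$ is strictly decreasing. They can therefore be produced by censoring at half-integer times. The total at risk is $N_r=N-(v+3)r$.

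For $N>2mv$, a split into equal halves separates $H$ from $H'$ and puts a set $B$ of exactly $b$ vertices with $H'$. Every such $B$ is possible. This group has $R_r=b(2m-r)+|B\cap E_r|$ subjects at risk and no failures. With $\Sigma_j=\sum_r(R_r/N_r)^j$, its statistic is
$$\frac{\Sigma_1^2}{\Sigma_1-\Sigma_2}=\frac{\sum_rR_r}{N}+\frac{(v+3)\sum_r rR_r+\sum_rR_r^2}{N^2}+O(N^{-3}).$$
The expansion is uniform in $B$ once $N$ exceeds a polynomial in $v$, and the implied constant is polynomial in $v$. By construction,
$$\sum_r|B\cap E_r|=2hb,\qquad\sum_r r|B\cap E_r|=(2m+1)hb,\qquad\sum_r|B\cap E_r|^2=2hb+4e(B).$$
The statistic thus equals a constant plus $4e(B)/N^2+O(N^{-3})$. A polynomially large $N$ makes the remainder smaller than $N^{-2}$ in absolute value. An optimal split then maximizes $e(B)$.

(ii) It is NP-hard to decide whether a graph on $\{1,\dots,v\}$ has a cut with at least $b$ edges, where $1\le b\le v^2$ (Garey et al., 1976). Put $a_i=4^iv$ and $\Sigma=\sum_i a_i$, and let $M$ be a large integer. Create vertices $s,t,P_i,R_i$ with
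$$u_{P_i}=-u_{R_i}=a_i,\qquad u_s=-u_t=M+\Sigma.$$
For a set $A$ containing $s$ but not $t$, put $x_i=I(P_i\in A)$ and $y_i=I(R_i\notin A)$. Then $U(A)=M+a^\top x+a^\top y$. Define
$$\Pi=2\sum_ia_i^2(x_i-y_i)^2-(a^\top x-a^\top y)^2,\qquad\Gamma=\sum_{\text{edges }i<j}(x_i+x_j-2x_iy_j).$$
If $x=y$, then $\Pi=0$ and $\Gamma$ is the size of the cut defined by $x$. If $x\ne y$, the bound $\sum_{j<i}a_j<a_i/3$ gives
$$\Pi\ge\tfrac13\sum_ia_i^2(x_i-y_i)^2>v^2>\Gamma.$$

We choose the weights so that
$$V(A)=U(A)^2+\Pi+b-\Gamma .$$
On expansion, the right side is $M^2+2\sum_{i\ne j}e_{ij}x_iy_j$ plus an affine function with integer coefficients of size $O(M)$. Here the $e_{ij}$ are nonnegative integers not depending on $M$.

Give the edge $P_iR_j$ weight $e_{ij}$. It contributes $e_{ij}(2x_iy_j+1-x_i-y_j)$. Join each $P_i$ and $R_i$ to both $s$ and $t$, with weights at least $M$ and of size $O(M)$, whose difference supplies the remaining linear coefficient. Put the remaining constant $M^2-O(M)$ on the edge $st$. The implied constants are $2^{O(v)}$, so some $M>\Sigma^2$ with $O(v)$ bits makes this weight nonnegative.

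A nontrivial split that does not separate $s$ from $t$ has $V\ge M>\Sigma^2\ge U^2$. Therefore $\max_A U(A)^2/V(A)\ge1$ exactly when the graph has a cut with at least $b$ edges. ∎

### A.5 Proofs of Theorem 4 and Corollary 5

Write $\bar S(t)=P(T>t)$, $\Lambda=-\log\bar S$, $p=p_A$ and $p^*=p_{A^*}$. By (C2), both $p$ and $p^*$ are continuous and of bounded variation on $[0,\tau]$. They take values in $(0,1)$ and start at $\pi$.

The sets $A^*\setminus A$ and $A\setminus A^*$ have equal probabilities. By (C3), the survival curves on the first lie below those on the second. The curves on $A^*$ also lie below those on its complement. Thus
$$p^*\le p\qquad\text{and}\qquad p^*\le\pi. \tag{12}$$
Conditioning on $C$ gives $E[(1-\Delta)\{1_A(X)-p(Y)\}]=0$. Hence
$$U_\infty(A)=\pi-E\,p(Y),\qquad E\{\Delta1_A(X)\}=\pi-E\{(1-\Delta)p(Y)\}. \tag{13}$$
By (12) and (13), replacing $A$ by $A^*$ does not decrease the left side of (4) and does not increase its right side. The right side is strictly increasing in $\theta$, so $\theta(A^*)\ge\theta(A)$.

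We next prove that
$$\pi U_\infty(A)\le2V_\infty(A). \tag{14}$$
The function $(1-p)\bar S$ is nonincreasing, so $-dp\le(1-p)\,d\Lambda$. Multiplying by $p$ and integrating gives
$$\int_0^yp(1-p)\,d\Lambda\ge\frac{\{\pi^2-p(y)^2\}_+}{2}\ge\frac{\pi\{\pi-p(y)\}}2 .$$
For bounded measurable $\phi$, conditions (C1) and (C2) give
$$E\{\Delta\phi(Y)\}=E\int_0^Y\phi\,d\Lambda. \tag{15}$$
Setting $y=Y$ and using (13) and (15) proves (14).

Put $\delta=p(Y)-p^*(Y)\ge0$. Then
$$U_\infty(A^*)=U_\infty(A)+E\delta\ge0,\qquad V_\infty(A^*)=V_\infty(A)+E[\Delta\delta\{p(Y)+p^*(Y)-1\}].$$
If $U_\infty(A)\le0$, then $Z(A)\le0\le Z(A^*)$, and one of these inequalities is strict when $E\delta>0$. Otherwise put $\beta=U_\infty(A)/V_\infty(A)$, which is at most $2/\pi$ by (14). We have
$$Z(A^*)^2\ge2\beta U_\infty(A^*)-\beta^2V_\infty(A^*)=Z(A)^2+\beta E\big(\delta\,[2-\beta\Delta\{p(Y)+p^*(Y)-1\}]\big).$$
Since $p+p^*-1<\pi$, the square bracket is strictly positive. This proves Theorem 4. ∎

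For Corollary 5, let $A$ maximize $Z^2$. By taking the complement if necessary, assume that $Z(A)\ge0$. Append an independent uniform variable $W$ to the covariates, and consider
$$A_\gamma=\{g^*>c\}\cup\{g^*=c,\ W\le\gamma\}.$$
Choose $c$ and $\gamma$ so that $A_\gamma$ has the same probability as $A$.

Suppose that $A$ is not an upper level set of $g^*$. Then $A\setminus A_\gamma$ and $A_\gamma\setminus A$ have equal positive probabilities and involve different values of $X$. Thus $\bar S(p_A-p_{A_\gamma})$ is a positive combination of nonnegative differences between distinct survival curves. It is positive at $Y$ with positive probability, so Theorem 4 gives $Z(A_\gamma)>Z(A)$.

On the other hand, $U_\infty(A_\gamma)$ is affine in $\gamma$ and $V_\infty(A_\gamma)$ is concave. Therefore $Z^2=\sup_\beta(2\beta U_\infty-\beta^2V_\infty)$ is convex in $\gamma$, where trivial splits have value zero. It follows that
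$$Z(A_\gamma)^2\le\max\{Z(A_0)^2,Z(A_1)^2\}\le Z(A)^2,$$
a contradiction. The final assertion follows from Theorem 1 and the convergence of the finitely many normalized statistics. ∎

### A.6 Proof of Proposition 6

For a score $g$, put $\bar g(t)=E\{g(X)\mid T>t\}$. By (15), the population versions of (1) are
$$U_\infty(g)=E[g(X)\{\Delta-\Lambda(Y)\}],\qquad V_\infty(g)=\min_{a(\cdot)}E\int_0^Y\{g(X)-a(t)\}^2\,d\Lambda(t), \tag{16}$$
where the minimum is attained at $a=\bar g$. The population statistic is (3) with these quantities. Let $g$ be the fitted score of the true tertiles $G_1,G_2,G_3$, with values $g_1,g_2,g_3$, and put $s=(g_2+g_3)/2$.

First take $\varepsilon=0$, and let $u_j$ and $w_{jl}$ denote the population coefficients of the three groups. During $(0,1)$, the share of $G_1$ in the risk set is $1-2/\{3\bar S(t)\}$, and the other two groups have equal shares. Hence $w_{12}=w_{13}$, and integration gives
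$$u_1=\tfrac23\log\tfrac32,\qquad2w_{12}=\tfrac23\log\tfrac32-\tfrac29 .$$
Also $u_2>u_3$, since all failures during $(1,2)$ come from $G_2$. The equations $u_j=\sum_{l\ne j}w_{jl}(g_j-g_l)$ yield
$$g_1-s=\frac{u_1}{2w_{12}}>3,\qquad g_2-g_3=\frac{u_2-u_3}{w_{12}+2w_{23}}>0,$$
where the first inequality uses $\log(3/2)<1/2$. Therefore $\bar g(0)-s=(g_1-s)/3>1$.

As $\varepsilon\to0$, the joint distributions converge in total variation, and $\bar S$ stays bounded away from zero on $[0,2]$. The coefficients and the differences between fitted values thus converge. For small $\varepsilon>0$, we consequently have $g_2>g_3$ and $\bar g(t)-s>1$ on $[0,2\varepsilon]$.

Let $\tilde g$ be obtained from $g$ by exchanging its values on $I_1$ and $I_2$. Bound $V_\infty(\tilde g)$ from above by taking $a=\bar g$ in (16). The two intervals have the same probability of an observed failure, so
$$\begin{aligned}
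&\{2U_\infty(\tilde g)-V_\infty(\tilde g)\}-\{2U_\infty(g)-V_\infty(g)\}\\
&\qquad\ge2\varepsilon(g_2-g_3)\int_0^2\{S(t\mid I_2)-S(t\mid I_1)\}\{\bar g(t)-s-1\}\,d\Lambda(t).
\end{aligned}$$
The difference of survival curves is positive on $(0,2\varepsilon)$ and zero elsewhere, and $\Lambda$ is strictly increasing on that interval. The right side is therefore positive. By (3), the exchanged partition has the larger statistic. ∎
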